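# Receiver Operating Characteristic (ROC) Curves and Their Concave Hulls: A One-Third Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical ROC curves are often replaced by their concave hulls. We ask whether this improves accuracy when the true curve is concave, and we prove a finite-sample inequality in favor of going one third of the way. For every concave ROC curve, all sample sizes and every fixed threshold, this move lowers the mean squared error of the hit rate by at least $\delta^2-6\delta/n_1$, where $\delta$ is the root mean square of the adjustment and $n_1$ is the number of cases. In particular, it never costs more than $9/n_1^2$. Neither smoothness nor tuning is needed. The same inequality holds for false alarm rates, for weighted differences of the two rates, and for concave distribution functions. The constant one third is sharp, and weights above two thirds lose at first order on the diagonal. We also answer a question of Gneiting and Vogel for their beta model. If $\alpha<1<\beta$, the parameter set is compact with the true value in its interior, and the two sample sizes are proportional, then taking the hull before minimum distance fitting raises the mean squared error by at least a multiple of $n^{-4/3}$.

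## 1 Introduction

A physician who acts on a biomarker, a forecaster who issues a warning and a lender who declines an application all compare a score to a threshold. Each needs to know how often the rule detects the event and how often it raises a false alarm. The ROC curve displays these two rates across thresholds.

Let $F_1$ and $F_0$ be the cumulative distribution functions (CDFs) of a marker among cases and controls. The *operating point* at the threshold $x$ consists of the false alarm rate $\mathrm{FAR}(x)=1-F_0(x)$ and the hit rate $\mathrm{HR}(x)=1-F_1(x)$. The ROC curve joins the operating points by linear interpolation. It is concave exactly when the likelihood ratio is nondecreasing, which is what justifies the use of thresholds (Gneiting and Vogel 2018, Dümbgen and Mösching 2023).

Empirical ROC curves are rarely concave. The pool-adjacent violators (PAV) algorithm replaces them by their concave hulls (Fawcett and Niculescu-Mizil 2007), which amounts to maximum likelihood estimation under the constraint (Dykstra et al. 1995, Lloyd 2002, Westling et al. 2023). Gneiting and Vogel (2018, Section 5) ask whether this should be done before a concave model is fitted. Behind their question lies a more basic one. Can concavity alone be turned into better estimates, at no appreciable cost for any concave curve?

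Our main result, Theorem 3, shows that it can. Move each empirical operating point one third of the way to the hull. If the true curve is concave, then at any fixed threshold and for any sample sizes,

$$
\mathrm{MSE}(\text{adjusted hit rate})\;\le\;\mathrm{MSE}(\text{empirical hit rate})-\delta^2+\frac{6\delta}{n_1}.
$$

Here MSE denotes mean squared error, $\delta^2$ is the mean square of the adjustment, and $n_1$ is the number of cases. Apart from the last term, this is the Pythagorean inequality for a projection onto a convex set, but it holds at each threshold separately. In contrast, Theorem 8 shows that PAV pre-processing harms the minimum distance fit of a beta curve with $\alpha<1<\beta$ in large samples.

The closest earlier work concerns the least concave majorant of an empirical CDF. If the true CDF is concave, the majorant is at least as close to it in the supremum norm (Marshall 1970). Under smoothness and curvature conditions the two estimators agree to first order (Kiefer and Wolfowitz 1976), and their difference at a point has order $n^{-2/3}$ (Wang 1994). Beare and Fang (2017) treat limits in the presence of linear pieces. Carolan (2002) studied uniform samples and gave evidence that the majorant has the *larger* pointwise MSE. The Brownian law behind this effect is due to Carolan and Dykstra (2001). Kernel smoothing yields gains of order $n^{-4/3}$ for CDFs and ROC curves (Reiss 1981, Lloyd and Yong 1999), but these results are asymptotic and need smooth distributions and suitable bandwidths. Mixtures of restricted and unrestricted estimators go back at least to Katz (1963). We know of no earlier finite-sample comparison that is uniform over all concave curves.

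The paper proceeds as follows. Section 2 proves two inequalities for the gap between an empirical ROC curve and its hull. Section 3 derives the one-third rule and shows in which senses it cannot be improved. Section 4 turns to the beta model, and Section 5 discusses limitations. The longer proofs are in the Appendix.

## 2 Fundamental properties of the concave hull

We observe independent samples of $n_0\ge1$ controls from $F_0$ and $n_1\ge1$ cases from $F_1$, and we put $n=n_0+n_1$. In asymptotic statements $n_1/n$ converges to a limit in $(0,1)$. For a random variable $Z$ we write $\|Z\|=(\mathbb EZ^2)^{1/2}$.

We take $F_0$ and $F_1$ to be continuous. Discrete and ordinal markers are covered by breaking ties at random, which produces a continuous pair with the same ROC curve and retains every original operating point. Concavity of the ROC curve means that $\eta=dF_1/d(F_0+F_1)$ has a nondecreasing version.

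### 2.1 Blocks and gaps

Sort the pooled sample in decreasing order, and let $S_k$ be the number of cases among the first $k$ observations. Let $M$ be the least concave majorant of $S_0,\dots,S_n$. The empirical ROC curve joins the points $((k-S_k)/n_0,\,S_k/n_1)$, and its concave hull arises when $M_k$ replaces $S_k$. The maximal intervals on which $M$ is linear are the PAV *blocks*.

Fix a threshold $x$. Let $N_0$ and $N_1$ count the controls and cases above $x$, and put $K=N_0+N_1$. The *gap* at $x$ is $G=M_K-S_K$. For $c\in[0,1]$ define

$$
\widehat{\mathrm{HR}}_c=\frac{N_1+cG}{n_1},\qquad \widehat{\mathrm{FAR}}_c=\frac{N_0-cG}{n_0}.
$$

As $x$ varies, these points trace a ROC curve. It is the empirical curve if $c=0$ and the hull if $c=1$.

**Table 1.** A sample with $n_0=n_1=3$. At $K=3$, the estimate of (FAR, HR) is $(2/3,1/3)$ for $c=0$, $(5/9,4/9)$ for $c=1/3$, and $(1/3,2/3)$ for $c=1$.

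| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Outcome | 1 | 0 | 0 | 1 | 1 | 0 |
| $S_k$ | 1 | 1 | 1 | 2 | 3 | 3 |
| $M_k$ | 1 | 1.5 | 2 | 2.5 | 3 | 3 |

A *window* consists of the $a\ge0$ observations immediately above $x$ and the $b\ge0$ observations immediately below. Write $a=a_0+a_1$ and $b=b_0+b_1$ for the split into controls and cases. A concave majorant is both the highest chord and the lowest dominating line. Hence

$$
G=\max_{a+b\ge1}\frac{a_0b_1-a_1b_0}{a+b} \tag{1}
$$

and

$$
G=\min_{0\le s\le1}\max\Big\{\max_a\big(sa_0-(1-s)a_1\big),\ \max_b\big((1-s)b_1-sb_0\big)\Big\}. \tag{2}
$$

By (2), inserting one observation changes $G$ by at most one. Inserting a case above $x$ cannot increase $G$, and inserting a case below $x$ cannot decrease it.

If $K$ lies in the interior of a block, that block is a window attaining (1). With $\ell=a+b$ its length and $s$ its proportion of cases,

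$$
a_0=(1-s)a+G,\quad a_1=sa-G,\quad b_0=(1-s)b-G,\quad b_1=sb+G. \tag{3}
$$

We then put

$$
V=s(1-s)\,ab/\ell .
$$

If $K$ is an endpoint of a block, then $G=0$ and we put $V=0$.

### 2.2 The size of the gap

The quantity $V$ is the variance at $K$ of a Brownian bridge that spans the block and has variance parameter $s(1-s)$. A Brownian excursion has three times the second moment of the bridge, and Brownian motion performs excursions below its concave majorant (Groeneboom 1983). The following bound, proved in Appendix A.1, is a finite-sample counterpart.

**Theorem 1.** *If the ROC curve is concave, then $\|G\|\le\sqrt{3\,\mathbb EV}+2$.*

### 2.3 A covariance inequality

The gap tends to be large when the empirical hit rate is too low. We quantify this by inserting and deleting single observations, a discrete form of Stein's (1981) integration by parts.

**Theorem 2.** *If the ROC curve is concave and $\gamma=\|G\|$, then both $-\mathrm{Cov}(N_1,G)$ and $\mathrm{Cov}(N_0,G)$ are at least $\gamma^2/3-3\gamma$.*

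*Proof.* Reversing the marker and exchanging the classes preserves concavity and $G$, and turns $N_1$ into $n_0-N_0$. So it suffices to treat $N_1$.

Let $X$ be the marker value of one given case, and let $G'$ and $V'$ be computed without that case. Put $h=\mathrm{HR}(x)$. Since $G'$ is independent of $X$,

$$
-\mathrm{Cov}(N_1,G)=-n_1\mathbb E\big[(1\{X>x\}-h)(G-G')\big]=(1-h)A+hB,
$$

where

$$
A=n_1\mathbb E[(G'-G)1\{X>x\}],\qquad B=n_1\mathbb E[(G-G')1\{X\le x\}].
$$

Both integrands are nonnegative. This proves the claim if $\gamma\le9$, so assume $\gamma>9$.

*The term $A$.* By exchangeability, $A$ is the expected sum, over the cases above $x$, of the increase in the gap when that case is deleted. Suppose that $K$ is interior to a block. Deleting one of its $a_1$ cases above $x$ leaves, by (1) and (3), a gap of at least

$$
\frac{\ell G+b_0}{\ell-1}\ \ge\ G+\frac{(1-s)b}{\ell}.
$$

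The sum is therefore at least $(sa-G)(1-s)b/\ell\ge V-G$. At a block endpoint this bound is trivial. Theorem 1 gives

$$
A\ge\mathbb EV-\gamma\ge(\gamma-2)^2/3-\gamma\ge\gamma^2/3-3\gamma .
$$

*The term $B$.* Now let $a,b,\ell,s$ refer to the block around $x$ in the reduced sample, and let $z$ be its lowest marker value. When $x$ falls at a block endpoint we use the lower bound zero. If $X\in[z,x]$, then (1) and (3) give

$$
G\ge\frac{\ell G'+a_0}{\ell+1}=G'+\frac{(1-s)a}{\ell+1}.
$$

Consequently

$$
B\ge\mathbb E\Big[n_1\big(F_1(x)-F_1(z)\big)\frac{(1-s)a}{\ell+1}\Big].
$$

For the remaining $n_1-1$ cases $X_i$, the values $F_1(x)-F_1(X_i)$ modulo one are independent and uniform. Let $N(t)$ count those in $[0,t]$, and for $\epsilon>0$ put

$$
Z=\sup_{0\le t\le1}\{N(t)-(1+\epsilon)n_1t\}.
$$

Then $(1+\epsilon)n_1(F_1(x)-F_1(z))\ge b_1-Z\ge sb-Z$. Lemma 11 in Appendix A.2 shows that $\mathbb EZ\le1/(2\epsilon)$. Since $(1-s)a\le\ell+1$ and $V'\le\ell/16$, we obtain

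$$
(1+\epsilon)B\ge v-\frac1{16}-\frac1{2\epsilon},\qquad v=\mathbb EV'.
$$

As $\|G'\|\ge\gamma-1$, Theorem 1 applied to the reduced sample gives $v\ge(\gamma-3)^2/3>12$. Choosing $\epsilon=(2v)^{-1/2}$ and using $1/(1+\epsilon)\ge1-\epsilon$ yields $B\ge v-\sqrt{2v}$. This bound increases in $v\ge1/2$, so

$$
B\ge(\gamma-3)^2/3-\sqrt{2/3}\,(\gamma-3)\ge\gamma^2/3-3\gamma. \qquad\square
$$

## 3 Estimation of operating points

### 3.1 The one-third rule

For fixed weights $t_0,t_1\ge0$, consider

$$
T=t_1\mathrm{HR}(x)-t_0\mathrm{FAR}(x),\qquad \hat T_c=t_1\widehat{\mathrm{HR}}_c-t_0\widehat{\mathrm{FAR}}_c,\qquad \kappa=\frac{t_1}{n_1}+\frac{t_0}{n_0}.
$$

Up to signs and additive constants, $T$ covers sensitivity, specificity, the Youden index at $x$, and the expected cost of the classifier for given costs and prevalence.

**Theorem 3.** *Suppose that the ROC curve is concave. For all $n_0,n_1\ge1$, every fixed threshold and every $c\in[0,1]$,*

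$$
\mathrm{MSE}(\hat T_c)-\mathrm{MSE}(\hat T_0)\le\kappa^2\Big\{6c\,\|G\|-c\Big(\frac23-c\Big)\|G\|^2\Big\}. \tag{4}
$$

*If $c<2/3$, the right-hand side is at most $27c\kappa^2/(2-3c)$. In particular, with $\delta=\|\hat T_{1/3}-\hat T_0\|$,*

$$
\mathrm{MSE}(\hat T_{1/3})\le\mathrm{MSE}(\hat T_0)-\delta^2+6\kappa\delta\le\mathrm{MSE}(\hat T_0)+9\kappa^2. \tag{5}
$$

*Proof.* The estimator $\hat T_0$ is unbiased and $\hat T_c=\hat T_0+c\kappa G$. The left-hand side of (4) therefore equals

$$
c^2\kappa^2\|G\|^2+2c\kappa\Big(\frac{t_1}{n_1}\mathrm{Cov}(N_1,G)-\frac{t_0}{n_0}\mathrm{Cov}(N_0,G)\Big). \tag{6}
$$

Theorem 2 gives (4). The other statements follow by maximizing over $\|G\|$ and by substituting $\delta=\kappa\|G\|/3$. $\square$

The signs of the two covariances did not depend on concavity. Thus, for an arbitrary ROC curve, the one-third rule loses at most $\delta^2$.

The constants in (5) do not depend on the sample sizes. Letting the number of controls grow gives a result for the classical one-sample problem.

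**Corollary 4.** *Let $F$ be a concave CDF on $[0,\infty)$ with $F(0)=0$. Let $F_m$ be the empirical CDF of $m$ independent draws, let $\bar F_m$ be its least concave majorant, and put $\tilde F_m=\frac23F_m+\frac13\bar F_m$. For all $m\ge1$ and $t>0$, with $\delta=\|\tilde F_m(t)-F_m(t)\|$,*

$$
\mathbb E\big(\tilde F_m(t)-F(t)\big)^2\le\frac{F(t)(1-F(t))}{m}-\delta^2+\frac{6\delta}{m}.
$$

*Proof.* Suppose first that $F(\tau)=1$ for some $\tau>t$. Regard the draws as cases, add $n_0$ uniform controls on $[0,\tau]$, and use the negative of each value as the marker. The ROC curve $p\mapsto F(\tau p)$ is concave, and the hit rate at $-t$ is $F(t)$.

Let $n_0\to\infty$. For the window $[t-u,t+v]$, the ratio in (1) tends almost surely to $(ub_1-va_1)/(u+v)$. The convergence is uniform over windows that contain a case, because their lengths are bounded away from zero. All other windows give zero. Hence $G\to m(\bar F_m(t)-F_m(t))$. As $G\le m$, inequality (5) passes to the limit. For general $F$, condition on $[0,\tau]$ and let $\tau\to\infty$. $\square$

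### 3.2 Sharpness of the constant

The extremal case is a marker without predictive value.

**Theorem 5.** *Let $F_0=F_1$ and $\mathrm{HR}(x)=u\in(0,1)$, and put $\sigma_n^2=n_0n_1u(1-u)/n$. Then*

$$
\frac{\|G\|^2}{\sigma_n^2}\to\frac32,\qquad \frac{-\mathrm{Cov}(N_1,G)}{\sigma_n^2}\to\frac12,\qquad \frac{\mathrm{Cov}(N_0,G)}{\sigma_n^2}\to\frac12 .
$$

*For $t_0=t_1=1$ it follows that $\mathrm{MSE}(\hat T_c)/\mathrm{MSE}(\hat T_0)\to1-c+\frac32c^2$.*

The proof is in Appendix A.3. The theorem shows that the factor $1/3$ in Theorem 2 cannot be increased, and that (4) is attained to first order for every $c$. The limiting risk ratio is smallest at $c=1/3$, where it equals $5/6$. It exceeds one for all $c>2/3$, and it equals $3/2$ for the hull.

### 3.3 How much can be gained

We now compare the one-third rule with arbitrary estimators of the hit rate. At a single pair $(F_0,F_1)$ a constant estimator has no error, so the comparison has to be made over a family. For $\lambda\ge0$, keep $F_0$ and replace $F_1$ by

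$$
dF_{1,\lambda}(y)\propto e^{\lambda1\{y>x\}}\,dF_1(y).
$$

This preserves concavity and adds a kink at the operating point. Let $\Delta_\lambda(\hat H)=\mathrm{MSE}_\lambda(\widehat{\mathrm{HR}}_0)-\mathrm{MSE}_\lambda(\hat H)$ be the gain of an estimator $\hat H$ under this pair.

**Theorem 6.** *Let the ROC curve $R$ be concave with right derivative $R'$. Suppose that $p=\mathrm{FAR}(x)\in(0,1)$ and $R'(p)>0$. Let $0<w_n<\min(p,1-p)$ satisfy $nw_n\to\infty$ and*

$$
R'(p-w_n)-R'(p+w_n)=O(\Lambda_n),\qquad \Lambda_n=(nw_n)^{-1/2}.
$$

*Then there is a $c_0>0$ such that, for large $n$,*

$$
c_0\frac{w_n}{n}\le\inf_{0\le\lambda\le\Lambda_n}\Delta_\lambda(\widehat{\mathrm{HR}}_{1/3})\le\sup_{\hat H}\inf_{0\le\lambda\le\Lambda_n}\Delta_\lambda(\hat H)\le4\pi^2\frac{nw_n}{n_1^2}.
$$

The outer bounds have the same order. A suitable sequence $w_n$ exists whenever $R$ is differentiable at $p$. If $R$ is linear near $p$, the gain has order $n^{-1}$. If $R'$ is Hölder continuous of order $r\le1$ at $p$, the gain is at least of order $n^{-(2r+2)/(2r+1)}$. For concave beta and binormal curves this gives $n^{-4/3}$ at every interior operating point. The rule itself does not involve $w_n$.

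*Proof.* For the lower bound put $m=nw_n$ and take any $\lambda_n\in[0,\Lambda_n]$. Use the window of observations whose true false alarm rates lie in $[p-w_n,p+w_n]$. The counts $a_0,b_0$ equal $n_0w_n+O_P(\sqrt m)$, and the counts $a_1,b_1$ equal $n_1w_nR'(p)+O_P(\sqrt m)$. Therefore

$$
a_0b_1-a_1b_0=n_0w_n(b_1-a_1)+n_1w_nR'(p)(a_0-b_0)+O_P(m).
$$

The variable $(a_0-b_0)/\sqrt{2n_0w_n}$ is asymptotically standard normal. It is independent of the tight sequence $(b_1-a_1)/\sqrt m$, and $(a+b)/m$ tends in probability to a positive constant. By (1),

$$
\liminf_n\,\mathbb P(G\ge\sqrt{nw_n})>0. \tag{7}
$$

As $\lambda_n$ was arbitrary, $\|G\|^2/m$ is bounded away from zero uniformly in $\lambda$. The lower bound now follows from (5).

For the upper bound we use the differential inequality method of Hodges and Lehmann (1951). We may assume that $\hat H$ has finite risk. Put $\mu(\lambda)=\mathbb E_\lambda(n_1\hat H-N_1)$. The laws of the sample form an exponential family with natural statistic $N_1$, so $\mu'=\mathrm{Cov}_\lambda(N_1,n_1\hat H-N_1)$. Hence

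$$
n_1^2\Delta_\lambda(\hat H)=-2\mu'-\mathbb E_\lambda(n_1\hat H-N_1)^2\le-2\mu'-\mu^2 .
$$

Integrate over $[0,\Lambda_n]$ against the probability density $\phi^2$, where $\phi(\lambda)=(2/\Lambda_n)^{1/2}\sin(\pi\lambda/\Lambda_n)$. The right-hand side becomes

$$
\int(4\mu\phi\phi'-\mu^2\phi^2)\le4\int\phi'^2=4\pi^2/\Lambda_n^2. \qquad\square
$$

Finally, some remainder in (5) is unavoidable, whatever the estimator.

**Theorem 7.** *Fix $n_0$, $n_1$ and $x$. Suppose that an estimator $\hat H$ of $\mathrm{HR}(x)$ has MSE no larger than that of $N_1/n_1$ for every continuous pair with a concave ROC curve. Then $\hat H=N_1/n_1$ almost surely under every such pair.*

*Proof.* Fix continuous laws $P^+$ on $(x,\infty)$ and $P^-$ on $(-\infty,x]$. For $0<p\le h<1$, the pair

$$
F_1=hP^++(1-h)P^-,\qquad F_0=pP^++(1-p)P^-
$$

has a concave ROC curve. The excess risk of $\hat H$ is $\sum_j\mathbb P_p(N_0=j)\,d_j(h)$, where $d_j(h)$ is the conditional excess risk given $N_0=j$ and does not depend on $p$.

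Suppose inductively that $\hat H=N_1/n_1$ almost surely on $\{N_0<j\}$. Dividing by $p^j$ and letting $p\to0$ gives $d_j(h)\le0$ for all $h$. Given $N_0=j$, the binomial count $N_1$ is sufficient for $h$. The binomial proportion is admissible (Hodges and Lehmann 1951) and the loss is strictly convex. So $\hat H=N_1/n_1$ almost surely on $\{N_0=j\}$, which completes the induction. Every continuous pair is absolutely continuous with respect to a pair of the above form. $\square$

## 4 Minimum distance estimation in the beta model

Gneiting and Vogel (2018) model a ROC curve by the CDF $R_\theta$ of a beta distribution with parameter $\theta=(\alpha,\beta)$. Since

$$
(\log R_\theta')'(p)=-\frac{1-\alpha}{p}-\frac{\beta-1}{1-p}, \tag{8}
$$

the curve is concave whenever $\alpha\le1\le\beta$. This range contains the one given in their paper.

Let $\hat R$ be the empirical ROC curve and $\bar R$ its concave hull, both viewed as functions on $(0,1)$. Let $\hat\theta$ and $\bar\theta$ be measurable minimizers over $\theta\in\Theta$ of the $L_2$-distance from $R_\theta$ to $\hat R$ and to $\bar R$, respectively. Thus $\hat\theta$ is the minimum distance estimator, and $\bar\theta$ is the same estimator after PAV pre-processing.

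**Theorem 8.** *Let $\Theta\subset(0,\infty)^2$ be compact. Suppose that the true ROC curve is $R_{\theta_0}$, where $\theta_0=(\alpha,\beta)$ is interior to $\Theta$ and $\alpha<1<\beta$. Then*

$$
\liminf_{n\to\infty}\ n^{4/3}\big(\mathbb E|\bar\theta-\theta_0|^2-\mathbb E|\hat\theta-\theta_0|^2\big)>0 .
$$

The set $\Theta$ may or may not enforce concavity. On the scale of a variance of order $1/n$, the loss corresponds to discarding at least a multiple of $n^{2/3}$ observations.

The proof in Appendix A.4 explains the contrast with Theorem 3. At a single threshold, the helpful covariance is large enough to pay for the squared gap. A parametric fit averages over many blocks. The covariance then shrinks to at most order $n^{-3/2}$, up to logarithms, whereas the gaps all have the same sign and their average does not shrink.

## 5 Discussion

The concave hull indicates a good direction in which to correct an empirical operating point, but it can overshoot. Going one third of the way needs only the output of the PAV algorithm. For concave curves it never costs more than $9\kappa^2$, and its gain for the hit rate has the best possible order in the sense of Theorem 6. For a beta fit under the conditions of Theorem 8, the empirical curve is preferable to its hull.

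Our results on operating points concern fixed thresholds. They do not cover thresholds chosen from the same data, including those chosen to reach a given empirical false alarm rate. The constants in the remainder terms have not been optimized, and (5) certifies a strict gain only when $\|G\|>18$. Finally, the one-third curve is concave only if the empirical curve already is. We do not know whether an estimator that always returns a concave ROC curve can have a uniform guarantee like (5).

## Appendix A: Proofs

### A.1 The size of the gap

We use Holley's (1974) criterion. If two probability mass functions on a finite distributive lattice satisfy

$$
\mu(g)\,\nu(g')\le\mu(g\wedge g')\,\nu(g\vee g')\quad\text{for all }g,g', \tag{9}
$$

then $\mu$ is stochastically smaller than $\nu$. In this form, which allows zeros, it is a special case of the four functions theorem of Ahlswede and Daykin (1978).

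The first lemma is an averaged ballot theorem. Its proof is the cyclic argument familiar from Takács (1967).

**Lemma 9.** *Let $s\in(0,1)$. Arrange $i$ steps of size $s$ and any fixed number of steps of size $s-1$ in uniformly random order. Let $0=g_0,g_1,\dots$ be the partial sums and $z$ the total. Then*

$$
\int_0^1\mathbb P\big(\min_jg_j\ge-us\big)\,du=\frac{(z+s)_+}{s(i+1)}.
$$

*Proof.* Both sides vanish if $z+s\le0$. Otherwise, put an extra up-step in front, repeat the resulting word periodically in both directions, and interpolate linearly. The path gains $z+s$ per period, and every level is visited for the last time on an up-step. The sets of such levels for the $i+1$ up-steps of one period thus have total length $z+s$. By cyclic symmetry their expected lengths are equal. For the extra step, which rises from $-s$ to $0$, the length is

$$
(s+\min_jg_j)_+=s\int_0^11\{\min_jg_j\ge-us\}\,du. \qquad\square
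$$

Fix integers $0<m<\ell$ and put $s=m/\ell$. A *path* is a sequence $g_0,\dots,g_\ell$ with $g_0\in\{0,1\}$ and increments in $\{s,s-1\}$. Paths form a distributive lattice under pointwise maximum and minimum. A *bridge* is a path with $g_0=g_\ell=0$, and an *excursion* is a nonnegative bridge.

**Lemma 10.** *For a uniformly random excursion and $0<a<\ell$,*

$$
\|g_a\|\le\sqrt{3V}+2,\qquad\text{where } V=s(1-s)a(\ell-a)/\ell .
$$

*Proof.* Let $\mathbb P$ and $\mathbb E$ refer to a uniformly random bridge, and put $b=\ell-a$ and $\xi=g_a$. Let $a_0,a_1$ count the up-steps and down-steps up to time $a$, and let $b_0,b_1$ count those after it. These counts are given by (3) with $\xi$ in place of $G$.

*Step 1: Lowering the barrier.* For $u,v\in[0,1]$ let $E_{u,v}$ be the set of bridges with $g_j\ge-us$ for $j\le a$ and $g_j\ge-v(1-s)$ for $j\ge a$. Suppose that $g$ is an excursion and $g'\in1+E_{u,v}$. Then $g'\ge0$, so $g\wedge g'$ is an excursion. Also $g\vee g'\in1+E_{u,v}$. By (9), a uniform excursion is stochastically smaller than one plus a uniform element of $E_{u,v}$.

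This comparison persists under mixing over $(u,v)$ with density proportional to $\mathbb P(E_{u,v})$. Given $\xi$, the two parts of a bridge are independent uniform arrangements. Apply Lemma 9 to the first part, and to the second part read backwards, with $1-s$ in place of $s$. Under the mixture, the law of $\xi$ is its law under $\mathbb P$ reweighted by

$$
\frac{(\xi+s)_+(\xi+1-s)_+}{(a_0+1)(b_1+1)}. \tag{10}
$$

Let $\tilde\xi$ have the law obtained from the weight $w(\xi)=\xi(\xi+1)1\{\xi>0\}$ instead. The ratio of $w$ to (10) is nondecreasing, because $a_0$ and $b_1$ increase with $\xi$ and $(\xi+s)(\xi+1-s)=\xi(\xi+1)+s(1-s)$. Hence the height of the excursion at $a$ is stochastically smaller than $1+\tilde\xi$.

*Step 2: A moment identity.* The hypergeometric probabilities satisfy

$$
\mathbb E[a_0b_1f(\xi)]=\mathbb E[a_1b_0f(\xi+1)]
$$

for every function $f$. Since $a_0b_1-a_1b_0=\ell\xi$, we get

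$$
\ell\,\mathbb E[\xi f(\xi)]=\mathbb E\big[a_1b_0\{f(\xi+1)-f(\xi)\}\big].
$$

Take $f(\xi)=(\xi-1)_+w(\xi)$. Then $0\le f(\xi+1)-f(\xi)\le3w(\xi)$. Moreover, $a_1b_0\le\ell V$ when $\xi>0$. It follows that $\tilde\xi(\tilde\xi-1)$ has mean at most $3V$. Thus $\|\tilde\xi-\frac12\|\le(3V+\frac14)^{1/2}$, and so $\|1+\tilde\xi\|\le\sqrt{3V}+2$. $\square$

*Proof of Theorem 1.* Condition on the pooled ordered marker values. This fixes $K$ and the values $\eta_1\ge\dots\ge\eta_n$ of $\eta$ at the ordered observations. The outcomes $y_1,\dots,y_n$ sum to $n_1$ and have probability proportional to $\prod_i\eta_i^{y_i}(1-\eta_i)^{1-y_i}$.

Condition further on $M$. This prescribes the number of cases in each block and requires $M-S$ to be an excursion there. It imposes no other restriction, so the conditional law factorizes over blocks. If $K$ is a block endpoint, or if its block contains only one class, then $G=0$.

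Otherwise, let $\mu$ be the conditional law of the excursion on the block around $K$. Changing adjacent outcomes from $(0,1)$ to $(1,0)$ lowers the path at one point. It cannot decrease the weight, since $(1-\eta_i)\eta_{i+1}\le\eta_i(1-\eta_{i+1})$. Any lower bridge can be reached by such changes, so $\mu$ is nonincreasing on the excursions. Therefore (9) holds with $\nu$ uniform on the excursions.

By Lemma 10, the conditional second moment of $G$ is at most $(\sqrt{3V}+2)^2$. Taking expectations and applying Minkowski's inequality completes the proof. $\square$

### A.2 A maximal inequality

**Lemma 11.** *Let $N(t)$ count the points in $[0,t]$ among a fixed number, at most $m$, of independent uniform points in $[0,1]$. For $\epsilon>0$,*

$$
\mathbb E\sup_{0\le t\le1}\{N(t)-(1+\epsilon)mt\}\le\frac1{2\epsilon}.
$$

*Proof.* For partial sums $W_k$ of exchangeable variables, with $W_0=0$, Kac's (1954) identity states that

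$$
\mathbb E\max_{0\le k\le J}W_k=\sum_{k=1}^J\frac{\mathbb E(W_k)_+}{k}.
$$

Apply it on the grid $t=k/J$. The binomial variable $N(t)$ is smaller in the increasing convex order than a Poisson variable with mean $mt$. So the expected maximum on the grid can only grow if $N$ is replaced by a Poisson process of rate $m$. For that process the expected supremum over all $t\ge0$ is $1/(2\epsilon)$, by the Pollaczek–Khinchine formula. Let $J\to\infty$ through powers of two. $\square$

### A.3 The diagonal

*Proof of Theorem 5.* The ordered outcomes form a uniformly random word that is independent of $K$. The interpolated process $(S_{nt}-n_1t)/\sqrt{n_0n_1/n}$ converges weakly to a Brownian bridge $W$, and $K/n\to u$. Put $Q=S_K-n_1K/n$, so that

$$
N_1-n_1u=Q+\frac{n_1}{n}(K-nu),\qquad N_0-n_0u=-Q+\frac{n_0}{n}(K-nu).
$$

Taking the majorant is continuous in the supremum norm and commutes with adding linear functions. Hence $(Q,G)/\sigma_n$ converges in law to

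$$
(\zeta,\Gamma)=\frac{(W(u),\ \bar W(u)-W(u))}{\sqrt{u(1-u)}},
$$

where $\bar W$ is the least concave majorant of $W$. The variable $(K-nu)/\sigma_n$ is asymptotically independent of this pair. Both $|Q|$ and $G$ are at most $2n_0n_1/n$ times the two-sample Kolmogorov distance. By the Dvoretzky–Kiefer–Wolfowitz inequality, second moments therefore converge.

The limit law is essentially that of Carolan and Dykstra (2001). For completeness we derive what we need. Condition on $W(u)=z$ and take $g>\max(0,-z)$. By the boundary crossing formula, $W$ stays below the segment from $(0,i)$ to $(u,z+g)$ with probability $1-e^{-2ig/u}$. The least admissible height at $0$ is thus $uE_0/(2g)$, with $E_0$ standard exponential. Likewise, the least admissible height at $1$ is $(1-u)E_1/(2g)$, with $E_1$ an independent copy. A dominating line through $(u,z+g)$ exists exactly when

$$
u(1-u)(E_0+E_1)\le2g(z+g).
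$$

It follows that $(\zeta,\Gamma)$ has the law of $(\zeta,(\varrho-\zeta)/2)$. Here $\varrho=(\zeta^2+2E_0+2E_1)^{1/2}$, and $\zeta$ is standard normal and independent of $E_0,E_1$. As $\mathbb E\varrho^2=5$ and $\mathbb E\zeta\varrho=0$, we find $\mathbb E\Gamma^2=3/2$ and $\mathbb E\zeta\Gamma=-1/2$.

The last assertion follows from (6), because $\mathrm{MSE}(\hat T_0)=\kappa^2\sigma_n^2$ when $t_0=t_1=1$. $\square$

### A.4 Minimum distance estimates after PAV pre-processing

*Proof of Theorem 8.* Write $R=R_{\theta_0}$. The symbol $\lesssim$ hides constants that do not depend on $n$, and $\tilde O$ also hides powers of $\log n$.

Replace every marker value by its true false alarm rate. Then the controls are uniform on $(0,1)$ and the cases have CDF $R$. Let $\mathbb F$ and $\mathbb H$ be the respective empirical CDFs. When an observation is deleted, we keep the divisors $n_0$ and $n_1$. Let $\epsilon$ be a large multiple of $(\log n/n)^{1/2}$. By Bernstein's inequality and a union bound, with probability $1-O(n^{-10})$,

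$$
|\mathbb F(y)-y|\le\epsilon\sqrt y+\epsilon^2,\qquad|\mathbb H(y)-R(y)|\le\epsilon\qquad(0\le y\le1). \tag{11}
$$

This holds for the full sample and after any one deletion. All random quantities below are bounded by a multiple of $n$, so the exceptional event is negligible.

Let $g$ denote either $-\partial_\alpha R_\theta$ or $\partial_\beta R_\theta$ at $\theta_0$. Then $g'/R'$ equals $-\log p$ or $\log(1-p)$, plus a constant. Since $g(0)=g(1)=0$, it follows that $g>0$ on $(0,1)$. As $\beta>1$, both $g$ and $pg'(p)$ are bounded. Thus

$$
|g(q)-g(p)|\lesssim\min(1,|q-p|/p). \tag{12}
$$

Put $\Psi(p)=\int_p^1g$ and $D=\int_0^1g\,(\bar R-\hat R)$.

*Step 1: Linearization.* Extend $R$ by constants outside $[0,1]$. By (11), for a constant $c_1$, the empirical curve lies between the two functions

$$
R\big(p\pm c_1(\epsilon\sqrt p+\epsilon^2)\big)\pm c_1\epsilon .
$$

The upper one is concave, so it also bounds the hull. As $pR'(p)\le1$,

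$$
|\hat R(p)-R(p)|+|\bar R(p)-R(p)|\lesssim\min(1,\epsilon/\sqrt p). \tag{13}
$$

Hence the squared $L_2$-distances from $\hat R$ and $\bar R$ to $R$ are $\tilde O(n^{-1})$.

The map $\theta\mapsto R_\theta$ into $L_2$ is smooth and injective, and its gradient $\dot R$ at $\theta_0$ has a nonsingular Gram matrix $C$. Let $\theta(f)$ be a minimum distance fit to a function $f$. Then $\|R_{\theta(f)}-R\|_{L_2}\le2\|f-R\|_{L_2}$, so by compactness $|\theta(f)-\theta_0|\lesssim\|f-R\|_{L_2}$. Expanding the normal equations gives

$$
\theta(f)-\theta_0=C^{-1}\int\dot R\,(f-R)+O(\|f-R\|_{L_2}^2).
$$

Next, $\int g\hat R=\int\Psi(\mathbb F)\,d\mathbb H$. By (11) and (12),

$$
\Psi(\mathbb F(y))=\Psi(y)-g(y)(\mathbb F(y)-y)+O(\epsilon^2)
$$

uniformly in $y$. The term $\int g(y)(\mathbb F(y)-y)\,d(\mathbb H-R)(y)$ has root mean square $O(n^{-1})$, since the samples are independent. Therefore, up to errors of root mean square $\tilde O(n^{-1})$,

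$$
\hat\theta-\theta_0=L,\qquad\bar\theta-\theta_0=L+C^{-1}\mathbf D,
$$

where

$$
L=\int\psi_0\,d\mathbb F+\int\psi_1\,d\mathbb H,\qquad \mathbf D=\int\dot R\,(\bar R-\hat R).
$$

The deterministic functions $\psi_0$ and $\psi_1$ have mean zero for controls and cases, respectively. Moreover, $\psi_1(y)$ is Lipschitz in $y$, and $\psi_0(y)$ is Lipschitz in $R(y)$. The difference of risks in the theorem is thus

$$
\mathbb E|C^{-1}\mathbf D|^2+2\,\mathbb E[L^\top C^{-1}\mathbf D]+\tilde O(n^{-3/2}).
$$

The components of $\mathbf D$ are the two versions of $D$, up to sign. So it suffices to prove that

$$
\mathbb ED\gtrsim n^{-2/3}\qquad\text{and}\qquad\mathbb E[LD]=\tilde O(n^{-3/2}). \tag{14}
$$

*Step 2: The mean of $D$.* If the observation of rank $k+1$ is a control, then $\bar R-\hat R\ge(M_k-S_k)/n_1$ along its horizontal step, which has length $1/n_0$. Condition on a given control lying at $y\in[1/3,2/3]$. The gap just before it differs by at most one from the gap at $y$ in the remaining sample.

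The proof of (7), with $w_n=n^{-1/3}$ and $\lambda=0$, applies uniformly in such $y$, because $R'$ is positive and Lipschitz on $[1/4,3/4]$. So this gap has mean $\gtrsim n^{1/3}$. By (11) the step lies in $[1/4,3/4]$, where $g$ is bounded away from zero. Summing over the controls gives the first part of (14).

*Step 3: The geometry of the blocks.* Take the full sample, or the sample with one observation deleted. Cut $(0,1]$ at the last observation of each block other than the final one, and call the result the *block partition*. For an interval $I=(u,v]$ in it, put

$$
R(I)=R(v)-R(u),\qquad\rho_I=\frac{|I|}{v},\qquad m_I=\frac{u+v}2,\qquad r_I=\frac{R(u)+R(v)}2 .
$$

Clearly $|I|\le\rho_I$, and $R(I)\le\rho_I$ by concavity. Hence $g$, $\psi_0$ and $\psi_1$ oscillate by $O(\rho_I)$ on $I$. The area between $R$ and its chord over $I$ is

$$
A_I=\int_I(m_I-y)\,dR(y)=\int_I(R(y)-r_I)\,dy .
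$$

By (8), the normalized measure $dR$ on $I$ is stochastically smaller than the law with density proportional to $e^{-(1-\alpha)y/v}$ on $I$. The mean of the latter lies below $m_I$ by at least a constant times $|I|\rho_I$. Thus $A_I\gtrsim|I|R(I)\rho_I$.

By (11) and summation by parts, the trapezoidal sum $\sum_I|I|r_I$ is within $O(\epsilon)$ of the area under the hull. That area is at least the empirical area, which is $\int R+O(\epsilon)$. Consequently

$$
\sum_I|I|R(I)\rho_I\lesssim\sum_IA_I\lesssim\epsilon. \tag{15}
$$

*Step 4: The effect of one observation.* For any partition $\mathcal P$ of $(0,1]$ into intervals $I=(u,v]$, define

$$
\Phi_{\mathcal P}=\sum_I\Big\{\mathbb H(I)\int_0^1\Psi\big(\mathbb F(u)+t\,\mathbb F(I)\big)\,dt-\int_I\Psi(\mathbb F)\,d\mathbb H\Big\}.
$$

This is the signed, $g$-weighted area between the empirical curve and the polygon that joins its points at the cuts. Since $g\ge0$, we have $D=\max_{\mathcal P}\Phi_{\mathcal P}$, and the block partition attains the maximum.

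Let $e_j(y)$ be $n_j$ times the change in $\Phi_{\mathcal P}$ when an observation of class $j$ is inserted at $y\in I$. Here $\mathcal P$ is held fixed, and it is the block partition of the sample either before or after the insertion.

For a case, (11) and (12) give

$$
e_1(y)=\int_0^1\Psi\big(\mathbb F(u)+t\,\mathbb F(I)\big)\,dt-\Psi(\mathbb F(y))=g(v)(y-m_I)+O(|I|\rho_I+\epsilon). \tag{16}
$$

For a control, the interval $I$ contributes

$$
\int_{(y,v]}\tilde g\,d\mathbb H-\mathbb H(I)\int_0^1t\,\tilde g\,dt
$$

by the mean value theorem. Each $\tilde g$ stands for a value of $g$ on $[\mathbb F(u),\mathbb F(v)+1/n_0]$. By (11) and (12) it equals $g(v)+O(\rho_I+\min(1,\epsilon/\sqrt y))$.

Earlier intervals are unaffected. Over later intervals the region between the two curves is translated by $1/n_0$. By (12) and (13), which also holds after a deletion, these intervals contribute at most a constant times

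$$
\int_{\mathbb F(y)}^1\min(n,1/q)\min(1,\epsilon/\sqrt q)\,dq\lesssim(\log n)\min(1,\epsilon/\sqrt y).
$$

Altogether,

$$
e_0(y)=g(v)(r_I-R(y))+O(R(I)\rho_I)+\tilde O\big(\min(1,\epsilon/\sqrt y)\big). \tag{17}
$$

Let $\chi$ be the positive or negative part of a component of $\psi_j$. We claim that the integral of $\chi e_j$ is $\tilde O(\epsilon)$, against both the true and the empirical distribution of class $j$.

For the error terms in (16) and (17), this follows from (15) and (11), since $\mathbb F(I)\le|I|+O(\epsilon)$ and $\mathbb H(I)\le R(I)+O(\epsilon)$. The main terms have bounded total variation on $(0,1]$, and so does $\chi$. By (11), the true and empirical integrals of their products differ by $O(\epsilon)$. The true integral over $I$ is

$$
-\chi(v)g(v)A_I+O(|I|R(I)\rho_I)
$$

for either class. Summing and using (15) proves the claim.

*Step 5: The covariance.* Let $U$ be a given observation of class $j$, and let $D'$ be computed without it. Since $D$ and $D'$ are maxima over partitions,

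$$
e_j^{\rm before}(U)\le n_j(D-D')\le e_j^{\rm after}(U),
$$

where the superscript indicates the sample whose block partition is used. Multiply by $\chi(U)\ge0$ and take expectations.

On the left, the reduced sample is independent of $U$, so we obtain the expected integral of $\chi e_j$ against the true distribution. On the right, exchangeability gives the expected integral against the empirical distribution. Both are $\tilde O(\epsilon)$ by Step 4. Hence $\mathbb E[\chi(U)(D-D')]=\tilde O(n^{-3/2})$.

Finally, $\mathbb E[\psi_j(U)D']=0$ by independence, so $\mathbb E[\psi_j(U)D]=\tilde O(n^{-3/2})$. Adding over $j=0,1$ gives the second part of (14). $\square$
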